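# A sharp law of the iterated logarithm for the optimal value of convex problems with separated set-valued constraints, and its failure under coupling

Claude

*Autonomous unpublished manuscript*

**Abstract** Second order conditions for bilevel problems often rely on a second order approximation of the lower level value function $V$. We determine how close $V$ comes to having one when the lower level problem is convex, has locally bounded solutions and multipliers, and its objective and the support function of its set-valued constraint are $C^{1,1}$ in the parameter. If the constraint separates into a parameter term and a decision term, then at almost every parameter the first order remainder of $V$ is $O\big(|h|^2\sqrt{\log(1/|h|)\,\log\log\log(1/|h|)}\big)$. A problem with two variables and a bilinear objective attains this order almost everywhere, so Alexandrov's theorem fails for $V$. Without separation, a bound $O(|h|^{1+\alpha})$ holds almost everywhere, with $\alpha>0$ depending only on the dimensions, and every $C^{1,\alpha}$ function occurs when enough variables are allowed. The functions of one parameter that occur locally are exactly the primitives of functions of finite $p$-variation for some $p$.

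**Keywords** Bilevel optimization · Optimal value function · Second order approximation · Set-valued mapping · Support function · Law of the iterated logarithm · $p$-variation

**Mathematics Subject Classification** 90C31 · 90C25 · 49J52 · 26B05

## 1 Introduction

The optimal value reformulation is a standard route to optimality conditions in bilevel programming [21]. Dempe and Gadhi [10] used it to obtain second order conditions for problems whose constraints are inclusions, described through support functions. They assume second order approximations, in the sense of [1], for a function that contains the lower level value function $V$. For $V$ itself, only a first order approximation is supplied [10, Remark 3.5]. The sufficient conditions of Mehlitz and Zemkoho [17] likewise need second order directional differentiability and epi-regularity properties of $V$. This raises the question of what second order behavior $V$ actually has.

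For convex problems, the first order theory is classical [13,14]. Second order expansions are known under growth conditions and second order regularity of the constraint set [8], and generalized Hessians are estimated in [22]. For definable data, $V$ is piecewise smooth; see [7] for recent first order results in that setting. For arbitrary convex sets, the available tool is Alexandrov's theorem. It applies if only the cost moves, since $V$ is then semiconcave, and if only the right-hand side moves, since $V$ is then semiconvex. If the two move independently, one obtains a saddle function, to which the differentiability theory of monotone operators applies [18,19]. A leader, however, may move both with the same variable. Then $V$ is the restriction of a saddle function to a null set, on which these theorems give no information.

We study the lower level problem

$$(L_x):\quad \begin{cases}\underset{y}{\text{Minimize}}\ g(x,y)\\ \text{subject to}: 0\in G(x,y),\end{cases}$$

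where $y\in\mathbb R^m$ and $x$ ranges over an open set $X\subset\mathbb R^n$. Its solution set is $S(x)$ and its value is $V(x)$. We assume convexity in $y$, $C^{1,1}$ dependence on $x$, and locally bounded solutions and multipliers. No curvature, growth or definability condition is imposed. Put

$$R_x(h):=V(x+h)-V(x)-\langle\nabla V(x),h\rangle,\qquad \psi(r):=\sqrt{\log(1/r)\,\log\log\log(1/r)}.$$

The constraint is *separated* if its support function is a sum of a term in $x$ and a term in $y$. This covers moving sets $y\in Y(x)$, jointly convex constraints $(x,y)\in K$, and right-hand side perturbations. For this class we characterize the value functions locally, in every dimension (Theorem 3.1). We then prove that

$$R_x(h)=O\big(|h|^2\psi(|h|)\big)\quad\text{for almost every }x$$

(Theorem 3.3), and that this order is exact already for $n=1$ and $m=2$ (Theorem 3.4).

For general constraints, $R_x(h)=O(|h|^{1+\alpha})$ almost everywhere whenever $0<\alpha<1/(2m+n+2)$ (Theorem 4.2). A loss in the exponent occurs with three variables, and no positive exponent works for all $m$. For $n=1$ we again characterize the value functions locally (Corollary 4.5).

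To our knowledge these results are new. Several tools come from other fields.

- The martingale method and the gauge $\psi$ are those of Makarov [16] and Anderson and Pitt [3] for Zygmund functions.
- The finite step in Lemma 4.3(1) is a known low-dimensional representation of the "greater than" matrix [2,12]. Its iteration over scales is in the spirit of Assouad [5].
- Lemma 4.3(2) was suggested by rough vertical curves in the Heisenberg group [4].

A related problem, on the diagonals of separately convex functions, is studied in [15].

Section 2 collects hypotheses and tools. Sections 3 and 4 treat separated and coupled constraints. Section 5 returns to bilevel problems.

## 2 Preliminaries

Let $G:X\times\mathbb R^m\rightrightarrows\mathbb R^q$ have nonempty closed convex values. Following the convention of [10], its support function is

$$C_G(\mu,x,y):=\inf_{z\in G(x,y)}\langle\mu,z\rangle .$$

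The Lagrangian of $(L_x)$ is $L(x,y,\mu):=g(x,y)+C_G(\mu,x,y)$. We call $(L_x)$ a *regular convex problem* if the following hold.

$(H_1)$ $C_G(\cdot,x,y)$ is finite exactly on a fixed convex cone $\Gamma$. The real-valued functions $g(x,\cdot)$ and $C_G(\mu,x,\cdot)$, $\mu\in\Gamma$, are convex.

$(H_2)$ $\nabla_xg$ and $\nabla_xC_G$ exist, are bounded, and are Lipschitz in $x$, uniformly for $(x,y)$ in compact sets and $\mu\in\Gamma$ with $|\mu|\le1$.

$(H_3)$ Each point of $X$ has an open ball $U$ around it and a number $\rho$ with the following property. For $x\in U$, the set $S(x)$ is nonempty and lies in $\{|y|\le\rho\}$, and some $\mu(x)\in\Gamma$ with $|\mu(x)|\le\rho$ satisfies $L(x,\cdot,\mu(x))\ge V(x)$.

The constraint is *separated* if $C_G(\mu,x,y)=C_1(\mu,x)+C_2(\mu,y)$ for $\mu\in\Gamma$. The objective need not separate.

**Remark 2.1** Under $(H_1)$ and $(H_2)$, hypothesis $(H_3)$ holds if the feasible sets are locally uniformly bounded and the Slater–Robinson condition $0\in\operatorname{int}G(x,\mathbb R^m)$ holds on $X$. Solutions exist by compactness, and multipliers exist by convex duality. Near a given point, there are finitely many $y_i$ and $\delta>0$ with $\min_iC_G(\mu,x,y_i)\le-\delta|\mu|$ for all $\mu\in\Gamma$. Hence $\delta|\mu(x)|\le\max_ig(x,y_i)-V(x)$.

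The regularity assertions below are local. We therefore fix $U$, $\rho$ and $\mu(\cdot)$ as in $(H_3)$, with $\overline U\subset X$. Let $\Lambda\ge1$ bound the norms and the Lipschitz constants in $x$ of $\nabla_xg$, $\nabla_xC_G$ and $\nabla_xL$, for $x\in U$ and $|y|,|\mu|\le\rho$. For $x,x'\in U$ and $y'\in S(x')$ we have

$$L(x,y',\mu(x))\ge V(x),\qquad L(x',y',\mu(x))\le V(x'). \tag{2.1}$$

In particular, $V$ is $\Lambda$-Lipschitz on $U$. We say that $V$ is *twice differentiable* at $x$ if $R_x(h)=\frac12\langle Hh,h\rangle+o(|h|^2)$ for some matrix $H$.

We use Alexandrov's theorem and the following known results.

**Proposition 2.2**

1. [18] *If $\mathcal M$ is a monotone set-valued map with nonempty values on $U$, then $\operatorname{diam}\mathcal M(B(x,r))=O(r)$ as $r\to0$, for almost every $x\in U$.*
2. [9] *Let $u$ be bounded and continuous on a ball in $\mathbb R^n$, with all third differences $u(x+3h)-3u(x+2h)+3u(x+h)-u(x)$ bounded in modulus by $\varepsilon$. Then $u$ is uniformly within $C_n\varepsilon$ of a polynomial of degree at most two.*
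3. [6,11] *A real martingale $(Z_j)$ with uniformly bounded increments satisfies $Z_j=O(\sqrt{j\log\log j})$ almost surely. Almost surely it either converges or has $\limsup Z_j=+\infty$ and $\liminf Z_j=-\infty$.*
4. [20] *For almost every $x$ and for both signs,*
$$\limsup_{N\to\infty}\ \pm\frac{\sum_{j=0}^N\cos(2^jx)}{\sqrt{N\log\log N}}=1 .$$

All our examples come from the next construction.

**Proposition 2.3** *Let $X$ be bounded and open. Let $V:X\to\mathbb R$, $a:X\to\mathbb R^n$, $c:X\to\mathbb R^d$ and $A:X\to\mathbb R^{n\times d}$ be bounded maps with*

$$V(x)-V(\xi)\ge\langle a(\xi)+A(\xi)c(x),\,x-\xi\rangle\qquad(x,\xi\in X). \tag{2.2}$$

*Then, for some compact convex set $K$ and with $y=(w,t)\in\mathbb R^d\times\mathbb R$,*

$$V(x)=\min\{t:\ (x,w,xw^{T},t)\in K\}. \tag{2.3}$$

*If $d=n$ and $A\equiv I$, then also, for another compact convex set $K$,*

$$V(x)=\min\{t+\langle x,w\rangle:\ (x,w,t)\in K\}. \tag{2.4}$$

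*Both are regular convex problems satisfying the Slater–Robinson condition, and the constraint in (2.4) is separated.*

*Proof* For (2.3), let $K$ consist of the points $(x,w,Z,t)$ in a large closed ball such that

$$t\ge V(\xi)+\langle a(\xi),x-\xi\rangle+\langle A(\xi),Z\rangle-\langle A(\xi)w,\xi\rangle\quad\text{for all }\xi\in X .$$

For $Z=xw^T$ the right side equals $V(\xi)+\langle a(\xi)+A(\xi)w,x-\xi\rangle$. Taking $\xi=x$ shows that every feasible point has $t\ge V(x)$. By (2.2), the point $(c(x),V(x))$ is feasible.

For (2.4), use instead the inequalities $t\ge V(\xi)+\langle a(\xi),x-\xi\rangle-\langle w,\xi\rangle$, and argue in the same way.

In each case $G(x,y)$ is $K$ minus a vector that is affine in $x$ and affine in $y$, so $(H_1)$ and $(H_2)$ hold. For $w=0$ and a suitable large $t$, this vector is interior to $K$ for every $x\in X$. Remark 2.1 gives $(H_3)$. □

We also need a classical property of the Weierstrass functions

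$$W_\alpha(x):=-\sum_{j\ge0}2^{-j(1+\alpha)}\cos(2^jx),\qquad 0<\alpha\le1,$$

which are of class $C^{1,\alpha}$ when $\alpha<1$.

**Lemma 2.4** *There is no point $x$ and polynomial $\Pi$ with $W_\alpha(x+h)-\Pi(h)=o(|h|^{1+\alpha})$.*

*Proof* Otherwise we may take $\deg\Pi\le1+\alpha$, so that the difference is at most $C|h|^{1+\alpha}$ for all $h$. Choose a Schwartz function $\chi$ such that $\omega\mapsto\int\chi(t)e^{i\omega t}dt$ is supported in $(1/2,2)$ and equals $1$ at $\omega=1$. Then $\int W_\alpha(x+2^{-j}t)\chi(t)\,dt$ has modulus $\frac12 2^{-j(1+\alpha)}$. All moments of $\chi$ vanish, so dominated convergence shows that the same integral is $o(2^{-j(1+\alpha)})$. This is a contradiction. □

## 3 Separated constraints

The value functions of this class are those that obey the trapezoidal rule up to a monotone map.

**Theorem 3.1** *A function $V$ on an open subset of $\mathbb R^n$ is locally the value function of a regular convex problem with a separated constraint if and only if, locally, there are bounded maps $D,M$ with values in $\mathbb R^n$ such that*

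$$\Big|V(x')-V(x)-\tfrac12\langle D(x)+D(x'),x'-x\rangle\Big|\le\tfrac12\langle M(x')-M(x),x'-x\rangle \tag{3.1}$$

*for all $x,x'$. The problem can then be taken in the form (2.4), with $n+1$ variables.*

*Proof* Given such a problem, choose $y(x)\in S(x)$ and put

$$a(x):=\nabla_xC_1(\mu(x),x)+\Lambda x,\qquad c(x):=\nabla_xg(x,y(x))-\Lambda x,$$

where the gradients are partial gradients. Subtract the two inequalities in (2.1). The term $C_2$ cancels, and we get

$$V(x')-V(x)\ge\big[g(x',y(x'))-g(x,y(x'))\big]+\big[C_1(\mu(x),x')-C_1(\mu(x),x)\big].$$

Expand the first bracket at $x'$ and the second at $x$. The total error is at most $\Lambda|x'-x|^2$, so

$$V(x')-V(x)\ge\langle a(x)+c(x'),x'-x\rangle. \tag{3.2}$$

With $D:=a+c$ and $M:=a-c$, inequality (3.2) and its version with $x,x'$ exchanged are together equivalent to (3.1).

Conversely, (3.1) gives (3.2) with $a=(D+M)/2$ and $c=(D-M)/2$. Proposition 2.3 then applies. □

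We keep the notation of this proof. Inequality (3.1) holds for every selection $y(\cdot)$. Hence the sets $\mathcal M(x)$ of all possible values of $M(x)$ form a bounded monotone map on $U$. In the next two proofs, $C$ depends only on $n$.

**Lemma 3.2** *Let $B$ be a ball with $3B\subset U$, and let $\omega:=\operatorname{diam}\mathcal M(3B)$. There is a polynomial $\Pi$ of degree at most two such that $V-\Pi$ is $C\omega$-Lipschitz on $B$, and $|D-\nabla\Pi|\le C\omega$ on $B$ for every selection.*

*Proof* Let $r$ be the radius of $B$. Let $T(x,x')$ be the expression inside the modulus in (3.1). On $3B$ we have $|T(x,x')|\le\frac12\omega|x'-x|$. For points $x_i=x+ih$ of $3B$,

$$V(x_3)-3V(x_2)+3V(x_1)-V(x_0)=2T(x_0,x_1)+2T(x_2,x_3)-T(x_0,x_2)-T(x_1,x_3).$$

By Proposition 2.2(2), some $\Pi$, independent of the selection, satisfies $|V-\Pi|\le Cr\omega$ on $3B$.

The trapezoidal rule is exact for $\Pi$. Thus $T$ does not change when $(V,D)$ is replaced by $(V-\Pi,E)$, where $E:=D-\nabla\Pi$. For $x\in B$ and $|h|=r$, it follows that

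$$|\langle E(x_i)+E(x_k),h\rangle|\le Cr\omega\qquad(0\le i<k\le2).$$

Adding the expressions for $(0,1)$ and $(0,2)$ and subtracting the one for $(1,2)$ gives $|\langle E(x),h\rangle|\le Cr\omega$. Hence $|E|\le C\omega$ on $B$. The bound on $T$ now gives the Lipschitz estimate. □

**Theorem 3.3** *Let $(L_x)$ be a regular convex problem with a separated constraint. Then the following hold for almost every $x\in X$, as $h\to0$.*

1. $R_x(h)=O\big(|h|^2\psi(|h|)\big)$.
2. *Uniformly for $y\in S(x)$ and $y'\in S(x+h)$,*
$$\nabla_xg(x+h,y')-\nabla_xg(x,y)=O\big(|h|\psi(|h|)\big).$$
3. *Either $V$ is twice differentiable at $x$, or there is a direction $e$ with*
$$\limsup_{t\searrow0}\frac{R_x(te)}{t^2}=+\infty,\qquad\liminf_{t\searrow0}\frac{R_x(te)}{t^2}=-\infty .$$

*Proof* *Step 1: a martingale.* By the theorems of Rademacher and Fubini, we can translate the dyadic grid so that, on every grid hyperplane, $V$ is differentiable at almost every point lying in $U$. For a dyadic cube $Q$ of side $2^{-j}$, let $B_Q$ be the concentric ball of radius $2\sqrt n\,2^{-j}$. It suffices to work in one cube $Q^0$ with $3B_{Q^0}\subset U$. For its dyadic subcubes put

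$$\kappa(Q):=2^{j}\operatorname{diam}\mathcal M(3B_Q),\qquad H(Q):=\frac1{|Q|}\int_{\partial Q}\nabla V\,\nu^T\,dS,$$

where $\nu$ is the outer normal.

Interior faces cancel, so $H(Q)$ is the average of $H$ over the children of $Q$. Let $Q_j(x)$ be the cube of side $2^{-j}$ containing $x$. Then $H_j(x):=H(Q_j(x))$ is a matrix-valued martingale for normalized Lebesgue measure on $Q^0$.

Let $\Pi_Q$ be given by Lemma 3.2 for $B_Q$. With $\Pi_Q$ in place of $V$, the formula defining $H$ returns $\nabla^2\Pi_Q$ on every cube. Therefore

$$|H(Q')-\nabla^2\Pi_Q|\le C\kappa(Q)\quad\text{if $Q'$ is $Q$ or a child of $Q$.} \tag{3.3}$$

In particular, $|H_{j+1}(x)-H_j(x)|\le C\kappa(Q_j(x))$.

*Step 2: stopping.* By Proposition 2.2(1), $\kappa^*(x):=\sup_j\kappa(Q_j(x))$ is finite almost everywhere. For $N\in\mathbb N$, stop the martingale at the first $j$ with $\kappa(Q_j(x))>N$. The stopped martingale has increments at most $CN$, and it equals $(H_j)$ on $\{\kappa^*\le N\}$. Apply Proposition 2.2(3) and take the union over $N$. For almost every $x$ we obtain

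$$|H_j(x)|=O\big(\sqrt{j\log\log j}\big). \tag{3.4}$$

Moreover, for each $e$ in the finite set $\{e_i,\ e_i+e_k\}$ built from the standard basis, the sequence $\langle H_j(x)e,e\rangle$ either converges or is unbounded both above and below.

*Step 3: return to $V$.* Fix such an $x$, and let $2^{-j-1}<|h|\le2^{-j}$. Then $x+h\in B_{Q_j(x)}$. By Lemma 3.2 and (3.3), for every selection,

$$D(x+h)-D(x)=H_j(x)h+O(\kappa^*(x)|h|),\qquad M(x+h)-M(x)=O(\kappa^*(x)|h|). \tag{3.5}$$

Inserting this in (3.1) gives

$$V(x+h)-V(x)-\langle D(x),h\rangle=\tfrac12\langle H_j(x)h,h\rangle+O(\kappa^*(x)|h|^2). \tag{3.6}$$

By (3.4), this shows that $D(x)=\nabla V(x)$ and proves (1). Since $c=(D-M)/2$, assertion (2) follows from (3.4) and (3.5).

*Step 4: the alternative.* If one of the sequences $\langle H_j(x)e,e\rangle$ from Step 2 diverges, then (3.6) gives the second case in (3). Otherwise the symmetric parts of $H_j(x)$ are bounded. Then $x$ belongs to one of the sets

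$$E_N:=\{x\in U:\ |R_x(x'-x)|\le N|x'-x|^2\text{ for all }x'\in U\}.$$

Let $V_+$ be the infimum of the corresponding upper paraboloids over $x\in E_N$, and let $V_-$ be the supremum of the lower ones. Then $V_+$ is semiconcave, $V_-$ is semiconvex, and $V_-\le V\le V_+$, with equality on $E_N$. By Alexandrov's theorem, both functions are twice differentiable almost everywhere. Their expansions agree at density points of $\{V_-=V_+\}$. Hence $V$ is twice differentiable almost everywhere on $E_N$. □

The gauge $\psi$ cannot be improved.

**Theorem 3.4** *There is a compact convex set $K\subset\mathbb R^3$ such that, for $x\in(0,1)$,*

$$V(x)=\min\{t+xw:\ (x,w,t)\in K\}$$

*is a regular convex problem with a separated constraint, satisfies the Slater–Robinson condition, and has a unique solution $(w(x),t(x))$. The function $V$ is of class $C^1$ and is nowhere twice differentiable. For almost every $x$ and for both signs,*

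$$\limsup_{h\searrow0}\ \pm\frac{R_x(h)}{h^2\psi(h)}=\limsup_{h\searrow0}\ \pm\frac{w(x+h)-w(x)}{h\,\psi(h)}=\frac1{2\sqrt{\log2}} .$$

*Proof* Take $V=W_1$. For $0<|h|\le1$ put $\sigma(x,h):=\sum_{2^j\le1/|h|}\cos(2^jx)$. Apply Taylor's formula to the terms with $2^j|h|\le1$, and bound the other terms by their amplitudes. Uniformly in $x$,

$$R_x(h)=\tfrac12h^2\sigma(x,h)+O(h^2),\qquad V'(x+h)-V'(x)=h\,\sigma(x,h)+O(|h|). \tag{3.7}$$

The terms with $\sigma$ cancel in the trapezoidal rule. So (3.1) holds with $D=V'$ and $M(x)=Cx$ for a large constant $C$. Proposition 2.3 gives $K$, with $a=(V'+M)/2$ and $c=(V'-M)/2$.

An optimal $w$ satisfies $V(x)-V(\xi)\ge(a(\xi)+w)(x-\xi)$ for all $\xi$. Letting $\xi\to x$ from both sides gives $w=(V'(x)-Cx)/2$, and this determines $t$. The remaining assertions follow from Lemma 2.4, (3.7) and Proposition 2.2(4). □

## 4 Coupled constraints

We now drop separation. For a segment $J$ parametrized by arc length, let $\operatorname{osc}J$ be the essential oscillation of the derivative of $V|_J$.

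**Lemma 4.1** *Let $(L_x)$ be a regular convex problem, and let $U'$ be a ball with closure in $U$. There is $C$ such that, for $0<\delta\le1$, every segment in $U'$ contains at most $C\delta^{-(2m+2)}$ nonoverlapping subsegments $J$ with $\operatorname{osc}J>\delta$.*

*Proof* We may assume that $\delta$ is small. Restrict $x$ to a line, and let $I\subset U'$ be an interval of length at most $\delta$. Choose $y(x)\in S(x)$, and write $s(\xi,x):=(V(x)-V(\xi))/(x-\xi)$. The constants below do not depend on the line, $I$ or $\delta$.

*Step 1: comparison with a kernel of finite rank.* For $\xi\in I$, the functions

$$\varphi_\pm(y):=\frac{L(\xi\pm\delta,y,\mu(\xi))-V(\xi)}{\delta}$$

are convex. By $(H_2)$ and $(H_3)$, $\varphi_++\varphi_-\ge-\Lambda\delta$ on $\{|y|\le\rho\}$. The sandwich theorem gives an affine function $\ell_\xi$ with

$$-\varphi_--\Lambda\delta\le\ell_\xi\le\varphi_+\quad\text{on }\{|y|\le\rho\}.$$

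For $x\in I$ put $u(\tau):=L(\tau,y(x),\mu(\xi))$. By (2.1), $u(\xi)\ge V(\xi)$ and $u(x)\le V(x)$. The second inequality gives $\varphi_\pm(y(x))\le3\Lambda$, so $|\ell_\xi(y(x))|\le4\Lambda$.

If $x>\xi$, the mean value theorem gives $u'\le s(\xi,x)+\Lambda\delta$ on $[\xi,\xi+\delta]$. Integrating from $x$ to $\xi+\delta$ yields $\varphi_+(y(x))\le s(\xi,x)+\Lambda\delta$. If $x<\xi$, we obtain in the same way $\varphi_-(y(x))\le-s(\xi,x)+\Lambda\delta$. Therefore

$$\operatorname{sign}(x-\xi)\,\big[s(\xi,x)-\ell_\xi(y(x))\big]\ge-2\Lambda\delta. \tag{4.1}$$

*Step 2: finitely many classes.* Let $m'\le m$ be the affine dimension of $y(I)$. Choose $y_0,\dots,y_{m'}\in y(I)$ spanning a simplex whose volume is at least half the supremum of such volumes. The barycentric coordinates $\beta_i(x)$ of $y(x)$ then lie in $[-2,2]$, and

$$\ell_\xi(y(x))=\sum_i\beta_i(x)\,\ell_\xi(y_i).$$

Round the $2m'+1$ bounded numbers $\beta_1(x),\dots,\beta_{m'}(x),\ell_x(y_0),\dots,\ell_x(y_{m'})$ to multiples of $\delta$. This divides $I$ into $N\le C\delta^{-(2m+1)}$ classes. By (4.1), there are $\eta=C\delta$ and numbers $\ell_{AB}$, one for each ordered pair of classes, such that

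$$\operatorname{sign}(x-\xi)\,[s(\xi,x)-\ell_{AB}]\ge-\eta\qquad(\xi\in A,\ x\in B,\ x\ne\xi). \tag{4.2}$$

In particular, every slope between two points of $A$ is within $\eta$ of $\ell_{AA}$.

*Step 3: a forbidden pattern.* Suppose that $x_1<x_2<x_3<x_4$ lie alternately in $A$ and $B$, and write $s_{ik}=s(x_i,x_k)$. By (4.2),

$$\ell_{AB}-\eta\le s_{12},\,s_{34}\le\ell_{BA}+\eta,\qquad \ell_{BA}-\eta\le s_{23}\le\ell_{AB}+\eta .$$

So $s_{12}$ and $s_{34}$ are within $2\eta$ of $s_{23}$. The same holds for $s_{13}$ and $s_{24}$, which are convex combinations of these slopes. Hence

$$|\ell_{AA}-\ell_{BB}|\le6\eta. \tag{4.3}$$

*Step 4: counting.* Almost every $x$ is a point of differentiability of $V|_I$ and is not isolated in its class $A$. At such a point, $|V'(x)-\ell_{AA}|\le\eta$.

Consider finitely many nonoverlapping intervals $J\subset I$ with $\operatorname{osc}J>10\eta$. Each has interior points $x_J<x_J'$, in classes $A_J$ and $B_J$, with $|\ell_{A_JA_J}-\ell_{B_JB_J}|>8\eta$. If $B_J$ occurred for an earlier interval and $A_J$ for a later one, we would have the pattern $B_J,A_J,B_J,A_J$. This contradicts (4.3). So each $J$ is the first interval with its $B_J$ or the last with its $A_J$, and there are at most $2N$ intervals.

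Finally, cut the given segment into $O(1/\delta)$ intervals $I$. At most $O(1/\delta)$ nonoverlapping subsegments contain a cut point in their interior. Rescaling $\delta$ by a constant completes the proof. □

A function $D$ on an interval has *finite $p$-variation* if the sums $\sum_i|D(x_{i+1})-D(x_i)|^p$ are bounded over all partitions.

**Theorem 4.2** *Let $(L_x)$ be a regular convex problem.*

1. *On every compact segment in $X$, the derivative of $V$ along the segment has a representative of finite $p$-variation for all $p>2m+2$.*
2. *For almost every $x$, $R_x(h)=O(|h|^{1+\alpha})$ for all $0<\alpha<1/(2m+n+2)$.*

*Proof* (1) It suffices to treat a segment in the interior of $U'$. Let $D$ be the upper right Dini derivative of $V$ along the line. For a partition, extended by one point on the right, we have $|D(x_{i+1})-D(x_i)|\le\operatorname{osc}[x_i,x_{i+2}]$. These intervals form two nonoverlapping families. By Lemma 4.1, at most $C2^{j(2m+2)}$ increments exceed $2^{-j}$. All increments are at most $2\Lambda$, so summing over $j$ proves (1).

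(2) Put $\Delta_h(x):=V(x+2h)-2V(x+h)+V(x)$, and let $x$ range over a ball with closure inside $U'$. If $|\Delta_h(x)|>\delta|h|$, then $\operatorname{osc}[x,x+2h]>\delta$. On each line parallel to $h$, take a maximal disjoint family of such segments. Lemma 4.1 and Fubini's theorem give

$$\big|\{x:|\Delta_h(x)|>\delta|h|\}\big|\le C|h|\,\delta^{-(2m+2)}. \tag{4.4}$$

For small $r$, put $\delta=r^\alpha$. Let $Z_r$ be the set of $x$ with $|\Delta_h(x)|>\delta r$ for some $|h|\le r$. Since $\Delta_h(x)$ is $4\Lambda$-Lipschitz in $h$, each $x\in Z_r$ satisfies $|\Delta_{h'}(x)|>\delta|h'|/4$ for all $h'$ in a ball of radius $\delta r/(8\Lambda)$ inside $\{|h'|\le2r\}$. Integrating (4.4) over $h'$ gives

$$|Z_r|\le Cr^{1-\alpha(2m+n+2)} .$$

By the Borel–Cantelli lemma along $r=2^{-j}$, we have $\Delta_h(x)=O(|h|^{1+\alpha})$ for almost every $x$. At points of differentiability,

$$R_x(h)=\sum_{j\ge0}2^j\Delta_{2^{-j-1}h}(x).$$

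This proves the estimate for fixed $\alpha$. Taking a sequence of exponents completes the proof. □

The converse rests on kernels of finite rank that detect the order of two numbers with a margin much larger than their distance.

**Lemma 4.3** *For $0<\alpha<1$ there are bounded maps $\Phi,\Psi:[0,1]\to\mathbb R^k$ and bounded real functions $\zeta_1,\zeta_2$ such that*

$$b(s,t):=\langle\Phi(s),\Psi(t)\rangle+\zeta_1(s)+\zeta_2(t)$$

*satisfies*

$$b(s,s)=0,\qquad \operatorname{sign}(t-s)\,b(s,t)\ge|t-s|^\alpha .$$

1. *One can take $k\le C(\alpha^{-1}\log(2/\alpha))^3$, with an absolute constant $C$.*
2. *For some $\alpha_0\in(0,1)$ one can take $k=1$.*

*Proof* It suffices to obtain the lower bound $\frac12|t-s|^\alpha$.

(1) Fix an integer $N\ge2$ and put $H:=\sum_{\nu=1}^{8N}1/\nu$. For $1/N\le\theta\le1$, we have $\sum_{\nu\ge1}\sin(\nu\theta)/\nu=(\pi-\theta)/2$. By Abel summation, the terms with $\nu>8N$ contribute at most $\pi/8$ in modulus. Hence

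$$\sum_{\nu=1}^{8N}\frac{\sin(\nu\theta)}{\nu}\ge\frac23 .$$

Draw $\nu_1,\dots,\nu_d\in\{1,\dots,8N\}$ independently with probabilities $1/(\nu H)$, where $d=\lceil18H^2\log N\rceil$. Put

$$f(\theta):=\frac{3H}d\sum_{r=1}^d\sin(\nu_r\theta).$$

For each $\theta$ as above, Hoeffding's inequality bounds the probability of $f(\theta)<1$ by $e^{-d/(18H^2)}\le1/N$. So some choice satisfies $f(i/N)\ge1$ for $1\le i<N$. The addition formula for the sine gives vectors $u_i,v_i\in\mathbb R^{2d}$, $0\le i<N$, of norm $\sqrt{3H}$, with $\langle u_i,v_j\rangle=f((j-i)/N)$.

Let $s_0,s_1,\dots$ be the base $N$ digits of $s$, with all digits of $1$ equal to $N-1$. Put $\varepsilon:=1/(36H)$ and

$$b(s,t):=\sum_{i<j}\varepsilon^{i+j}\langle u_{s_i}-u_{t_i},v_{t_j}\rangle+\sum_{i\ge j}\varepsilon^{i+j}\langle u_{s_i},v_{t_j}-v_{s_j}\rangle .$$

This has the required form, with $\Phi(s)=\sum\varepsilon^iu_{s_i}$ and $\Psi(t)=\sum\varepsilon^jv_{t_j}$, and $b(s,s)=0$.

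Suppose the digits of $s$ and $t$ first differ at index $l$. Then $|t-s|\le N^{-l}$, and all terms with $\min(i,j)<l$ vanish. The term $i=j=l$ has the sign of $t-s$ and modulus at least $\varepsilon^{2l}$. The moduli of the other terms add up to at most

$$6H\varepsilon^{2l}\big((1-\varepsilon)^{-2}-1\big)\le\tfrac12\varepsilon^{2l}.$$

The desired bound follows if $\varepsilon^2\ge N^{-\alpha}$. This holds for some $N$ with $\log N\le C\alpha^{-1}\log(2/\alpha)$. Then $k=2d\le C\log^3N$.

(2) Put $N=10^4$, $\eta=1/100$, $\lambda=1+\eta$ and $\beta_j=\eta\lambda^jN^{-j}$ for $j\ge0$. Let

$$\Phi_j(s)=\sqrt{2\beta_j}\cos(N^js),\qquad\Psi_j(t)=\sqrt{2\beta_j}\sin(N^jt).$$

With $\tau=t-s$, define $b:=\tau+b_1+b_2$, where

$$b_1:=\sum_j\Big[\Phi_j(s)\Psi_j(t)-\tfrac12\Phi_j(s)\Psi_j(s)-\tfrac12\Phi_j(t)\Psi_j(t)\Big],$$

$$b_2:=\sum_{i<j}\Big[(\Phi_i(s)-\Phi_i(t))\Psi_j(t)+\Phi_j(s)(\Psi_i(t)-\Psi_i(s))\Big].$$

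This has the required form, with $\Phi=\sum\Phi_j$ and $\Psi=\sum\Psi_j$, and $b(s,s)=0$.

For $\tau\ne0$, choose $J\ge0$ with $N^{-J}\le|\tau|<N^{1-J}$. The $j$th term of $b_1$ equals

$$\beta_j\big[\sin(N^j\tau)+\sin(N^j(s+t))\,(1-\cos(N^j\tau))\big].$$

For $j<J$ the bracket is within $(N^j\tau)^2$ of $N^j\tau$. For $j\ge J$ its modulus is at most $3$. Since $1+\sum_{j<J}\beta_jN^j=\lambda^J$, we get

$$|\tau+b_1-\lambda^J\tau|\le8\eta\,\lambda^J|\tau| .$$

Also $\sum_{j>i}\sqrt{\beta_j}\le0.011\sqrt{\beta_i}$, and so

$$|b_2|\le0.044\sum_i\beta_i\min(N^i|\tau|,2)\le0.05\,\lambda^J|\tau| .$$

Define $\alpha_0$ by $\lambda=N^{1-\alpha_0}$. Then $\operatorname{sign}(\tau)\,b\ge\frac12\lambda^J|\tau|\ge\frac12|\tau|^{\alpha_0}$. □

**Theorem 4.4** *Let $0<\alpha<1$, and let $k$ be as in Lemma 4.3. Suppose that either*

1. *$V\in C^{1,\alpha}([0,1]^n)$, or*
2. *$n=1$ and $V$ is a primitive of a function $D$ of finite $(1/\alpha)$-variation on $[0,1]$.*

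*Then $V$ is, on $(0,1)^n$, the value function of a regular convex problem of the form (2.3) with $n(k+1)+1$ variables.*

*Proof* In case (1),

$$V(x)-V(\xi)-\langle\nabla V(\xi),x-\xi\rangle\ge-C\sum_i|x_i-\xi_i|^{1+\alpha}\ge-C\sum_ib(\xi_i,x_i)(x_i-\xi_i).$$

This is an inequality of the form (2.2), with $c(x)=(\Psi(x_i),\zeta_2(x_i))_{i\le n}$.

In case (2), let $\theta(x)$ be the supremum of $\sum_i|D(x_{i+1})-D(x_i)|^{1/\alpha}$ over partitions of $[0,x]$, scaled to take values in $[0,1]$. Then $\theta$ is nondecreasing and $|D(x)-D(\xi)|\le C|\theta(x)-\theta(\xi)|^\alpha$. Integration gives

$$V(x)-V(\xi)\ge\big[D(\xi)-C\,b(\theta(\xi),\theta(x))\big](x-\xi).$$

This has the form (2.2), with $c(x)=(\Psi(\theta(x)),\zeta_2(\theta(x)))$. In both cases, Proposition 2.3 applies. □

**Corollary 4.5** *Let $n=1$.*

1. *A function is locally the value function of a regular convex problem, with some number of variables, if and only if it is locally a primitive of a function of finite $p$-variation for some $p<\infty$.*
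2. *Let $\alpha(m)$ be the supremum of the exponents $\alpha$ such that every regular convex problem with $m$ variables satisfies $R_x(h)=O(|h|^{1+\alpha})$ almost everywhere. Then $\alpha(3)<1$ and, for $m\ge2$,*
$$\frac1{2m+3}\le\alpha(m)\le C\,\frac{\log m}{m^{1/3}} .$$

*Proof* Assertion (1) combines Theorems 4.2(1) and 4.4(2). The lower bound in (2) is Theorem 4.2(2). For the upper bounds, apply Theorem 4.4(1) to $W_\alpha$, add dummy variables constrained to a ball if necessary, and use Lemma 2.4. For $\alpha=\alpha_0$, three variables suffice. □

The class in (1) contains every function with a Hölder continuous derivative, but not every $C^1$ function. For example, it excludes a primitive of $\sin(1/x)/\log(1/|x|)$ near $0$.

## 5 Application

Consider the bilevel problem of minimizing $f(x,y)$ subject to $0\in F(x,y)$ and $y\in S(x)$. A second order approximation of $V$ at $x$ consists of a first order approximation $\mathcal A$ and a set $\mathcal B$ of bilinear forms such that

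$$V(x+h)-V(x)\in\mathcal Ah+\mathcal B(h,h)+o(|h|^2);$$

see [1,10]. Every Lipschitz function has the uninformative approximation in which $\mathcal A$ is a large ball and $\mathcal B=\{0\}$. We call an approximation *tight* if $\mathcal A$ is a singleton. A tight approximation with bounded $\mathcal B$ exists exactly when $V$ is differentiable at $x$ and $R_x(h)=O(|h|^2)$.

**Corollary 5.1** *Let the lower level be a regular convex problem with a separated constraint. At almost every $x$, one of the following holds.*

1. *$V$ has a second order approximation consisting of two singletons.*
2. *There is a direction $e$ such that $\mathcal B(e,e)$ is unbounded above and below for every tight approximation.*

*The second case can occur at almost every $x$.*

*Proof* Apply Theorems 3.3(3) and 3.4. □

Thus the unbounded sets of matrices admitted in [10] cannot be avoided in tight approximations, even for a bilinear objective and an affine support function. With coupling, the obstruction can be present at every point, including all solutions of the bilevel problem.

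**Corollary 5.2** *There is a regular convex lower level problem of the form (2.3), with one parameter and three variables, that has the following property. Let $f$ and the support function of $F$ be $C^{1,1}$ in $(x,y)$. Then, for any multipliers with $\gamma>0$, the Lagrangian*

$$f+C_F+C_G+\gamma(g-V)$$

*of [10] has no tight second order approximation with bounded $\mathcal B$ at any point.*

*Proof* Realize $V=W_{\alpha_0}$ by Theorem 4.4. All other terms of the Lagrangian are $C^{1,1}$. Such an approximation would therefore give $R_x(h)=O(h^2)$, contrary to Lemma 2.4. □

Theorem 3.3 also gives stability of the follower's response without any growth condition.

**Corollary 5.3** *Let the lower level be a regular convex problem with a separated constraint and the price-setting objective $g(x,y)=g_0(y)+\langle x,Py\rangle$, where $P$ is a matrix. For almost every $x$, the set $PS(x)$ is a single point $z$, and*

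$$\sup_{y'\in S(x+h)}|Py'-z|=O\big(|h|\psi(|h|)\big).$$

*The order cannot be improved.*

*Proof* Here $\nabla_xg(x,y)=Py$. Theorem 3.3(2) gives the estimate for every $z\in PS(x)$, and letting $h\to0$ shows that $z$ is unique. Sharpness follows from Theorem 3.4. □

## 6 Conclusion

For regular convex problems with separated constraints, the value function falls short of a quadratic remainder by at most the factor $\psi$ at almost every parameter, and this loss occurs. Coupling in the constraint can cost a power of $|h|$, and for one parameter the resulting class is described exactly by finite $p$-variation.

The almost everywhere results do not place the solutions of a given bilevel problem in the good set, so optimality conditions at those points still need hypotheses on the geometry of the constraint sets. The exact decay of $\alpha(m)$, between the two bounds of Corollary 4.5, remains open.
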